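# Tight Loss Bounds for Long-Only Robust Portfolios with Few Distinct Entries in a Diagonal Estimation-Error Matrix

Claude

*Autonomous unpublished manuscript*

Cornuéjols, Elçi and Patil proved that a suitable diagonal estimation-error matrix makes the loss in expected return of a long-only robust portfolio arbitrarily small. Their matrix may have a different entry for each of the $n$ assets. We determine, up to absolute constants, the worst-case loss when only $K$ distinct diagonal entries are allowed. Relative to the range of the estimation errors, it is
$$\Big(1-\frac Kn\Big)\min\Big\{1,\frac{\log(en/K)}{K}\Big\}^2 .$$
The case $K=n$ is their theorem, and $O(\epsilon^{-1/2}\log n)$ distinct entries already give relative loss $\epsilon$. The upper bound holds for every closed set of long-only, fully invested portfolios. The lower bound holds in the Markowitz model with uncorrelated assets. For $n/K\to\infty$ we also find the exact asymptotics of the worst case over closed sets. As in the earlier theorem, the matrices depend on the true expected returns.

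*Key words:* robust optimization, portfolio optimization, estimation-error matrix, quantization

## 1. Introduction

An investor who divides a unit budget among $n$ assets, without short sales, chooses a point of the simplex $\mathcal S=\{x\in\mathbb R^n_+:\mathbf 1^\top x=1\}$. If the returns have mean $\mu$ and covariance matrix $\Sigma$, the model of Markowitz (1952) with risk threshold $v$ is
$$\max\{\mu^\top x:\ x\in\mathcal S,\ x^\top\Sigma x\le v\}.\tag{1}$$

The investor has only an estimate $\hat\mu$ of $\mu$. A robust model surrounds this estimate with an ellipsoid, whose shape is given by an estimation-error matrix. The identity matrix treats all assets alike, while a general diagonal matrix treats each asset separately. Between these extremes, one can sort the assets into $K$ classes and use one entry per class. This paper determines how the attainable loss depends on $K$.

### 1.1. Literature Review

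The sensitivity of (1) to errors in the mean is documented by Best and Grauer (1991) and Chopra and Ziemba (1993). Ellipsoidal robust models were developed by Ben-Tal and Nemirovski (1999) and, for portfolios, by Goldfarb and Iyengar (2003). Stubbs and Vance (2005) considered diagonal estimation-error matrices.

The closest result is Theorem 1 of Cornuéjols et al. (2024). For every estimate, it provides a diagonal matrix whose robust portfolio is arbitrarily close to a given optimum of (1). An earlier version (Cornuéjols et al. 2022) also obtains arbitrarily small loss for several estimates at once, and studies restricted matrices numerically through a bilevel program. We know of no earlier bound on the loss in terms of the number of distinct entries.

Our proofs borrow three ideas. First, Theorem 2 of Cornuéjols et al. (2024) uses entries proportional to $(\hat\mu_i+\lambda)/x_i^*$, where $x^*$ is an optimal portfolio with full support. We round similar ratios, with the estimation error in place of the estimate. Second, bounding a weighted $\ell_1$-norm by a weighted Euclidean norm is standard in sparse optimization (Bach et al. 2012).

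Third, logarithmic grids are a classical way to approximate distributions and weight vectors (Birgé 1987, Acharya et al. 2015, Chakrabarty and Swamy 2018). In particular, Adler et al. (2022) quantize probability vectors with $K$ values per coordinate and Kullback–Leibler error $O(K^{-2}\log^2n)$, with constant $1/24$ in their asymptotic analysis. Our grid, like theirs, combines square-root and logarithmic spacing. Its random shift is the dither of Schuchman (1964). These works concern the approximation of a given vector. Here the rounded matrix acts through a constrained optimization problem, so a lower bound must also exclude matrices that exploit the constraints.

### 1.2. Background on Robust Optimization

Throughout, $\mathcal X$ is a nonempty closed subset of $\mathcal S$. We call it a *Markowitz set* if it is the feasible region of (1) for some positive semidefinite $\Sigma$. General closed sets also allow cardinality limits, minimum positions and round lots.

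Given a positive definite matrix $\Xi$ and $\kappa>0$, the robust investor maximizes the worst expected return over the ellipsoid $\{m:(m-\hat\mu)^\top\Xi^{-1}(m-\hat\mu)\le\kappa^2\}$. This amounts to solving
$$\max_{x\in\mathcal X}\ \hat\mu^\top x-\kappa\sqrt{x^\top\Xi x}.\tag{2}$$
Let $x^*$ maximize $\mu^\top x$ over $\mathcal X$, and put $\operatorname{loss}(x)=\mu^\top x^*-\mu^\top x$. We write $\operatorname{loss}(\hat\mu,\Xi,\kappa)$ for the largest loss of a solution of (2).

Let $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$. We measure the estimation error by
$$\Delta=\operatorname{osc}(\hat\mu-\mu).$$
This is the natural scale: a maximizer of $\hat\mu^\top x$ loses at most $\Delta$, and it can lose that much when two assets have tied estimates.

The distinct diagonal entries of a matrix are its *levels*. Let $\mathcal D_K$ be the set of positive definite matrices $\Xi=\operatorname{diag}(\xi_i)$ with at most $K$ levels. For $1\le K\le n$, with natural logarithms, define
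$$\varphi=\min\Big\{1,\frac{\log(en/K)}K\Big\},\qquad \Phi=\Phi(n,K)=\Big(1-\frac Kn\Big)\varphi^2 .$$
We also use $A(h)=\frac2h\sinh\frac h2=1+\frac{h^2}{24}+\cdots$, the average of $\cosh$ on $[-h/2,h/2]$.

### 1.3. Contributions

Section 2 shows that, for every closed $\mathcal X\subseteq\mathcal S$, some matrix with $K$ levels has loss $O(\Phi\Delta)$, up to an arbitrarily small additive term. This contains the theorem of Cornuéjols et al. (2024). Section 3 proves a matching worst-case lower bound in model (1) for every $K<n$.

Section 4 refines these bounds for large $n$. As $n/K\to\infty$, the worst relative loss over closed sets is asymptotic to $1-1/A(\theta)$, where $\theta=\log(n/K)/K$. If also $\theta\to0$, we locate the leading constant for Markowitz sets within a factor of two. Finally, for infinitely many $n$, order $\log n$ levels remain necessary for small relative loss after any diagonal rescaling chosen without knowledge of $\mu$. Section 5 concludes.

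## 2. Diagonal Estimation-Error Matrices with Few Levels

The following theorem is our main upper bound. Its proof uses $\mu$ and $x^*$, so it describes what a class of matrices can achieve and is not a calibration procedure.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $1\le K\le n$, let $\mathcal X\subseteq\mathcal S$ be nonempty and closed, let $x^*$ be an optimal portfolio, and let $\epsilon>0$. For every $\hat\mu$ there are $\Xi\in\mathcal D_K$ and $\kappa>0$ such that every solution $\hat x$ of (2) satisfies*
$$\operatorname{loss}(\hat x)\le C\,\Phi(n,K)\,\Delta+\epsilon,\qquad \|\hat x-x^*\|_1\le C\sqrt{\Phi(n,K)}+\epsilon .$$

Since $\Phi(n,n)=0$, both assertions of the earlier theorem follow by taking $K=n$.

For $y\in[0,1]^n$ and a diagonal positive definite $\Xi$, put
$$E=\sum_{i=1}^n\frac{(\xi_ix_i^*-y_i)^2}{\xi_i}.\tag{3}$$
We first bound the loss in terms of $E$, and then make $E$ small with few levels.

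**LEMMA 1.** *Suppose that $\hat\mu-\mu=\delta y+\lambda\mathbf 1$, where $\delta>0$, $\lambda\in\mathbb R$ and $y\in[0,1]^n$ is nonzero.*

*(a) For $\kappa=\delta\sqrt{y^\top\Xi^{-1}y}$, every solution $\hat x$ of (2) has loss at most $\delta E/2$. If all $y_i\ge1/2$, then also $\|\hat x-x^*\|_1\le4\sqrt{E(E+4)}$.*

*(b) If $\mathcal X$ is convex, then $\operatorname{loss}(\hat\mu,\Xi,\kappa)\le\delta E/4$ for some $\kappa>0$.*

*(c) For every $\kappa>0$, $\operatorname{loss}(\hat\mu,I,\kappa)\le\delta(1-y^\top x^*)+\kappa$.*

*Proof.* Write $\langle x,z\rangle=x^\top\Xi z$, with norm $\|\cdot\|$, and let $q=\Xi^{-1}y$. Then $y^\top x=\langle q,x\rangle$ and $E=\|x^*-q\|^2$.

(a) Let $g(x)=\|q\|\|x\|-y^\top x$. The Cauchy–Schwarz inequality gives $g\ge0$, and $2\|q\|\|x^*\|\le\|q\|^2+\|x^*\|^2$ gives $g(x^*)\le E/2$. On $\mathcal S$, the objective of (2) equals $\mu^\top x+\lambda-\delta g(x)$. Comparing $\hat x$ with $x^*$ yields
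$$\operatorname{loss}(\hat x)+\delta g(\hat x)\le\delta g(x^*)\le\delta E/2 .$$
This bounds the loss and shows that $g(\hat x)\le E/2$.

Now suppose that all $y_i\ge 1/2$. Let $x\in\{\hat x,x^*\}$ and $a=y^\top x/\|q\|^2$. Then
$$\|q\|^2\|x-aq\|^2=g(x)\big(g(x)+2y^\top x\big)\le E(E+4)/4 .$$
Because $\Xi$ is diagonal, $\|w\|_1\le2\sum_iy_i|w_i|\le2\|q\|\|w\|$ for every $w$. Hence $\|x-aq\|_1\le\sqrt{E(E+4)}$. With $\bar q=q/\mathbf 1^\top q$, we also have $\|aq-\bar q\|_1=|a\mathbf 1^\top q-1|\le\|x-aq\|_1$. Thus $\hat x$ and $x^*$ are both within $\ell_1$-distance $2\sqrt{E(E+4)}$ of $\bar q$.

(b) Let $z$ maximize $\hat\mu^\top x-\frac\delta2\|x\|^2$ over $\mathcal X$, and set $\kappa=\delta\|z\|$. This objective and that of (2) are concave and have the same gradient at $z$, so $z$ solves (2). It is the only solution, since $\|\cdot\|$ is strictly convex on the hyperplane $\mathbf 1^\top x=1$. The optimality condition $(\hat\mu-\delta\Xi z)^\top(x^*-z)\le0$ gives
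$$\operatorname{loss}(z)=(\hat\mu-\delta y)^\top(x^*-z)\le\delta\langle z-q,x^*-z\rangle\le\tfrac\delta4\|x^*-q\|^2 .$$

(c) For $\Xi=I$, any solution satisfies $\hat\mu^\top(x^*-\hat x)\le\kappa\|x^*\|_2\le\kappa$. Add $\delta y^\top(\hat x-x^*)\le\delta(1-y^\top x^*)$. □

We will use the elementary inequality
$$(w-r)^2/w\le4(\sqrt w-\sqrt r)^2\qquad(0\le r\le w,\ w>0).\tag{4}$$

**LEMMA 2.** *Let $y\in[0,1]^n$, let $1\le J\le n$ be an integer, and let $h>0$. There is a diagonal positive definite $\Xi$ with at most $3J+2+h^{-1}\log(n/J)$ levels such that*
$$E\le2\big(A(h)-1\big)\,y^\top x^*+9/J^2 .$$

*Proof.* Write $p=x^*$, and let $E_i$ be the $i$th term of (3). Put each asset in the first of the following classes that applies.

1. *Assets with $p_i>1/J$.* There are fewer than $J$ of them. Set $\xi_i=(y_i+J^{-2})/p_i$. Then $E_i\le p_i/J^2$.

2. *Assets with $y_i\le Jp_i$.* Let $r_i=y_i/p_i\le J$, with $r_i=0$ if $p_i=0$. Let $\sqrt{\xi_i}$ be the smallest of the numbers $j/\sqrt J$, $1\le j\le J$, that is at least $\sqrt{r_i}$. By (4),
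$$E_i=p_i^2(\xi_i-r_i)^2/\xi_i\le4p_i^2/J\le4p_i/J^2 .$$

3. *Assets with $y_i\ge np_i$.* Here $y_i>0$. Let $r_i=p_i/y_i\le1/n$. Let $\sqrt{w_i}$ be the smallest of the numbers $j/(J\sqrt n)$, $1\le j\le J$, that is at least $\sqrt{r_i}$, and set $\xi_i=1/w_i$. By (4),
$$E_i=y_i^2(w_i-r_i)^2/w_i\le4/(nJ^2).$$

4. *Assets with $J<y_i/p_i<n$.* Draw one $U$ uniformly from $[0,h]$, and let $\log\xi_i$ be a point of $U+h\mathbb Z$ nearest to $\log(y_i/p_i)$. Then $Z_i=\log(\xi_ip_i/y_i)$ is uniform on $[-h/2,h/2]$. So $E_i=2y_ip_i(\cosh Z_i-1)$ has mean $2y_ip_i(A(h)-1)$.

The first three classes use at most $3J$ levels and contribute at most $9/J^2$. The fourth uses at most $2+h^{-1}\log(n/J)$ levels for every $U$. Choose $U$ so that its contribution is at most its mean. □

*Proof of Theorem 1.* Let $\eta>0$ be small and set $\delta=2\Delta+\eta$. We can then write $\hat\mu-\mu=\delta y+\lambda\mathbf 1$ with $y\in[1/2,1]^n$. Note that $\varphi\ge1/K$.

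*Case 1: $K<n$, and either $K<16$ or $\varphi=1$.* If $K<16$, then $1-K/n\ge1/16$ and $\Phi\ge16^{-3}$. If $K\ge16$ and $\varphi=1$, then $n\ge e^{15}K$ and $\Phi\ge1/2$. Take $\Xi=I$ and $\kappa=\eta/2$. By Lemma 1(c) the loss is at most $\Delta+\eta$, and the distance is at most $2$. Both claims follow if $C\ge16^3$.

In the other two cases we find $\Xi\in\mathcal D_K$ with
$$E\le C_0\Phi+\eta,\tag{5}$$
where $C_0$ is absolute. Since $\Phi\le1$, Lemma 1(a) then gives both claims for sufficiently small $\eta$.

*Case 2: $16\le K\le15n/16$ and $\varphi<1$.* Apply Lemma 2 with $J=\lfloor K/8\rfloor\ge K/16$ and $h=2\log(n/J)/K$. Since $3J+2\le K/2$, there are at most $K$ levels. Moreover $h\le6\varphi\le6$ and $1/J\le16\varphi$. Thus $E=O(\varphi^2)$, and $\varphi^2\le16\Phi$.

*Case 3: $K=n$, or $K\ge16$ and $K>15n/16$.* Let $r_i=x_i^*/y_i$, so that $\sum_ir_i\le2$. If $K=n$, put $w=r$.

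If $K<n$, note that at least $n/2$ of the $r_i$ are at most $4/n$. Sort these and form $\lfloor n/4\rfloor\ge n/8$ disjoint pairs of neighbors. The differences of $\sqrt{r_i}$ within the pairs sum to at most $2/\sqrt n$. Hence at least $n/16>n-K$ pairs have difference at most $32n^{-3/2}$. In $n-K$ such pairs, raise the smaller $r_i$ to the larger one, and call the resulting vector $w$.

In either situation $w\ge r$ has at most $K$ distinct entries. Set $\xi_i=1/(w_i+\zeta)$ with $\zeta>0$. By (4),
$$\limsup_{\zeta\to0}E\le4\sum_i(\sqrt{w_i}-\sqrt{r_i})^2\le4096\,\frac{n-K}{n^3}\le4096\,\Phi .$$
This proves (5). □

If $x^*$ holds only $n_0<n$ assets and $K\le n_0$, the bounds hold with $\Phi(n_0,K)$ and $K+1$ levels. In Cases 2 and 3, apply the construction to the support and give all other assets one very large level, so that their terms $y_i^2/\xi_i$ in (3) are negligible.

A single matrix can also serve all estimates, if the loss is measured against $\operatorname{osc}(\mu)$. For $K=n$, this gives the arbitrarily small loss for several estimates obtained by Cornuéjols et al. (2022).

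**COROLLARY 1.** *In the setting of Theorem 1, there are $\Xi\in\mathcal D_K$ and $b>0$, independent of $\hat\mu$, such that*
$$\operatorname{loss}(\hat\mu,\Xi,\kappa)\le C\,\Phi(n,K)\operatorname{osc}(\mu)+\epsilon$$
*for every $\hat\mu$ and every $\kappa>b\operatorname{osc}(\hat\mu)$.*

*Proof.* Every loss is at most $\operatorname{osc}(\mu)$, which settles Case 1. Otherwise, take $\delta$, $y$ and $\Xi$ from the preceding proof for the estimate $0$, so that $-\mu=\delta y+\lambda\mathbf 1$. In the notation of Lemma 1, write $\kappa=\gamma\delta\|q\|$. For an arbitrary $\hat\mu$, the objective of (2) on $\mathcal S$ is $\hat\mu^\top x+\gamma(\mu^\top x+\lambda-\delta g(x))$. Comparison with $x^*$ bounds the loss by $\delta E/2+\operatorname{osc}(\hat\mu)/\gamma$. Use (5) with $\eta$ small, and take $b=2\delta\|q\|/\epsilon$. □

## 3. A Matching Lower Bound in the Markowitz Model

In this section we show that no choice of classes, levels and $\kappa$ improves the order of the loss bound in Theorem 1.

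**THEOREM 2.** *There is an absolute constant $c>0$ such that, for all $1\le K<n$, some instance of (1) with diagonal positive definite $\Sigma$, estimate $\hat\mu=0$ and $\Delta=1$ has the following property. For every $\Xi\in\mathcal D_K$ and $\kappa>0$, the solution $\hat x$ of (2) satisfies*
$$\operatorname{loss}(\hat x)\ge c\,\Phi(n,K),\qquad\|\hat x-x^*\|_1\ge c\,(1-K/n)\,\varphi .$$

In particular, the distance bound in Theorem 1 is also tight when $K\le n/2$.

Number the assets $0,\dots,n-1$, and define a probability vector $\pi$ on $\{1,\dots,n-1\}$ by
$$\pi_i=\frac1{H(K+i)},\qquad H=\sum_{i=1}^{n-1}\frac1{K+i}.$$
The next lemma says that $K$ levels cannot make $\pi_i\xi_i$ nearly constant.

**LEMMA 3.** *Let $\Xi\in\mathcal D_K$, $\beta>0$ and $r\ge0$. Put $Z_i=\log(\pi_i\xi_i/\beta)$ and $G_r=\{i\ge1:|Z_i|\le r\}$. If $\xi$ takes at most $k\le K$ values on $G_r$, then*
$$\pi(G_r)\le\sum_{i=1}^k\pi_i+\frac{2rk}H,\tag{6}$$
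*and the last term can be omitted when $r\le1/(4n)$. If $H>1$, then every nonnegative nondecreasing function $f$ on $[0,\infty)$ satisfies*
$$\sum_{i\ge1}\pi_if(|Z_i|)\ge\frac{2K}H\int_0^{(H-1)/(2K)}f(z)\,dz.\tag{7}$$

*Proof.* Let $i$ and $j$ be the first and last members of $G_r$ with a given level. Then $\log\frac{K+j}{K+i}\le2r$, so $\pi_{i+1}+\dots+\pi_j\le2r/H$. The first members of different levels are distinct, and $\pi$ is decreasing. This proves (6). If $j>i$, the logarithm exceeds $1/(2n)$, so $r\le1/(4n)$ forces $j=i$.

With $k=K$, (6) gives $\pi(G_r)\le(1+2rK)/H$ for every $r\ge0$. Hence, under $\pi$, the variable $|Z_i|$ stochastically dominates the law with mass $1/H$ at zero and density $2K/H$ on $[0,(H-1)/(2K)]$. This is (7). □

**EXAMPLE 1.** Fix $s\in(0,1)$. Let $\hat\mu=0$, $\mu=(1,0,\dots,0)$ and
$$\Sigma=\operatorname{diag}\Big(\sigma_0^2,\frac1{\pi_1},\dots,\frac1{\pi_{n-1}}\Big),\qquad\sigma_0^2=\frac{2s}{1-s},\qquad v=2s-s^2 .$$
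For $x\in\mathcal S$, put $t=1-x_0$, $u_i=x_i/\pi_i$ and $V=\sum_{i\ge1}\pi_i(u_i-t)^2$. Since $\sum_{i\ge1}\pi_iu_i=t$,
$$x^\top\Sigma x-v=V-2s(t-s)+(1+\sigma_0^2)(t-s)^2 .$$
Therefore $x^*=(1-s,s\pi)$ is the unique optimum, and every feasible $x$ satisfies
$$\operatorname{loss}(x)=t-s\ge V/(2s).\tag{8}$$
Taking $V=0$ and $t$ slightly larger than $s$ shows that Slater's condition holds.

Now let $x$ solve (2), that is, minimize $x^\top\Xi x$ over $\mathcal X$. There are multipliers $\nu\ge0$ and $\lambda$ with
$$\xi_ix_i+\nu(\Sigma x)_i\ge\lambda\quad\text{for all }i,\text{ with equality if }x_i>0.\tag{9}$$
Multiplying by $x_i$ and summing gives $\lambda>0$. Rescaling $\Xi$ and $\nu$, we may assume that $\lambda=1$. Since $\Sigma$ is diagonal, (9) forces every $x_i$ to be positive, and so
$$\xi_0+\nu\sigma_0^2=\frac1{1-t},\qquad\pi_i\xi_i+\nu=\frac1{u_i}\quad(i\ge1).$$
Put $\alpha=1-\nu t$. The first equation gives
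$$1-\frac t{\sigma_0^2(1-t)}\le\alpha\le1.\tag{10}$$
If $\alpha>0$, define $Z_i$ as in Lemma 3 with $\beta=\alpha/t$. The second equation becomes $t/u_i=1-\alpha+\alpha e^{Z_i}$, and hence
$$|u_i-t|=\frac{t\alpha\,|e^{Z_i}-1|}{1-\alpha+\alpha e^{Z_i}}\ge t\alpha\big(1-e^{-|Z_i|}\big).\tag{11}$$

*Proof of Theorem 2.* Use Example 1 with $s=1/3$, so that $\sigma_0^2=1$. If $t>2/5$, the loss and the distance both exceed $1/15$. Assume therefore that $1/3\le t\le2/5$. Then $\alpha\ge1/3$ by (10), and
$$\xi_0=\frac1{1-t}-\nu\le\frac23\Big(\frac1t-\nu\Big)=\frac23\beta .$$
Set $r=\varphi/20$. Each $i\in G_r$ has $\xi_i\ge\beta e^{-r}>\xi_0$. Thus (6) applies with $k=K-1$.

Let $H'=\sum_{i=K}^{n-1}1/(K+i)$. Since $H\le H'+1$ and $H'\ge(n-K)/(2n)$, we have $H'/H\ge(1-K/n)/3$.

If $n\le2K$, then $\varphi\le4/n$ and $r\le1/(4n)$, so $1-\pi(G_r)\ge H'/H$. If $n>2K$, then
$$H'\ge\log\frac{1+n/K}2\ge\frac15\log\frac{en}K\ge4rK .$$
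The middle inequality holds at $n/K=2$, and its left side has the larger derivative in $n/K$ from there on. Now (6) gives $1-\pi(G_r)\ge H'/(2H)$. In both cases,
$$1-\pi(G_r)\ge(1-K/n)/6 .$$

For $i\ge1$ outside $G_r$, (11) gives $|u_i-t|\ge\frac19(1-e^{-\varphi/20})\ge\varphi/200$. The loss bound follows from (8). The distance bound follows from
$$\|x-x^*\|_1=(t-s)+\sum_{i\ge1}\pi_i|u_i-s|\ge\sum_{i\ge1}\pi_i|u_i-t|.\qquad\square$$

To summarize the two theorems, define the worst relative loss
$$\rho(n,K)=\sup_{\mathcal X,\ \mu,\ \hat\mu:\ \Delta>0}\ \ \inf_{\Xi\in\mathcal D_K,\ \kappa>0}\ \frac{\operatorname{loss}(\hat\mu,\Xi,\kappa)}\Delta ,$$
where $\mathcal X$ ranges over the nonempty closed subsets of $\mathcal S$. Let $\rho_M(n,K)$ be the same supremum over Markowitz sets.

**COROLLARY 2.** *For all $n\ge2$ and $1\le K\le n$,*
$$c\,\Phi(n,K)\le\rho_M(n,K)\le\rho(n,K)\le C\,\Phi(n,K).$$
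*There is an absolute $\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$, the least $K$ with $\rho_M(n,K)\le\epsilon$ is $\Theta(\epsilon^{-1/2}\log n)$.*

*Proof.* Only the lower bound on $K$ needs an argument. Take $\epsilon_0<\min\{c/2,1/16\}$ and suppose that $\rho_M(n,K)\le\epsilon$. If $K>n^{3/4}$, the bound follows from $\epsilon\ge1/n$. Otherwise $K\le n/2$, so $\varphi^2\le2\epsilon/c<1$. Then $\varphi\ge(\log n)/(4K)$, which gives the bound. □

## 4. Asymptotic Analysis for Many Assets

We next determine leading constants.

**THEOREM 3.** *Along any sequence of pairs $(n,K)$ with $n/K\to\infty$, put $\theta=\log(n/K)/K$. Then*
$$\rho(n,K)=(1+o(1))\Big(1-\frac{\theta/2}{\sinh(\theta/2)}\Big).$$
*If also $\theta\to0$, then $\rho(n,K)\sim\theta^2/24$ and*
$$\big(\tfrac1{96}-o(1)\big)\theta^2\le\rho_M(n,K)\le\big(\tfrac1{48}+o(1)\big)\theta^2 .$$

*Proof.* Let $L=\log(n/K)$. By passing to subsequences, we may assume that $\theta$ converges in $[0,\infty]$. If the limit is finite and $h\sim\theta$, then $A(h)-1\sim A(\theta)-1$, and both have order $\theta^2$.

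*Upper bounds.* Apply Lemma 1 with $\delta=\Delta$ and $y\in[0,1]^n$. Part (c) gives $\rho\le1$, which suffices if $\theta\to\infty$. Otherwise $K\to\infty$. Take
$$J=\lceil K/\sqrt L\rceil=o(K),\qquad h=\frac{\log(n/J)}{K-3J-2}\sim\theta .$$
Lemma 2 then uses at most $K$ levels, and $J^{-2}\le\theta^2/L$. By Lemma 1(a) and (c), the infimum of the relative loss is at most
$$\min\big\{(A(h)-1)\,y^\top x^*,\ 1-y^\top x^*\big\}+\frac{5\theta^2}L\ \le\ 1-\frac1{A(h)}+\frac{5\theta^2}L .$$
For Markowitz sets, Lemma 1(b) gives the bound $(A(h)-1)/2+3\theta^2/L$. This is asymptotic to $\theta^2/48$ when $\theta\to0$.

*Lower bound for $\rho$.* In the notation of Section 3, $H=L+O(1)$, so $\theta':=(H-1)/K\sim\theta$. Given $\Xi\in\mathcal D_K$, choose $\beta$ so that $\sum\pi_ie^{Z_i}=\sum\pi_ie^{-Z_i}$. By (7) with $f=\cosh-1$,
$$\Big(\sum_{i\ge1}\xi_i\pi_i^2\Big)^{1/2}\Big(\sum_{i\ge1}\xi_i^{-1}\Big)^{1/2}=\sum_{i\ge1}\pi_i\cosh Z_i\ge R:=1+\Big(1-\frac1H\Big)\big(A(\theta')-1\big).$$
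The number $R>1$ does not depend on $\Xi$. Let $\hat\mu=0$, $\mu=(1,0,\dots,0)$ and
$$\mathcal X=\{x^*\}\cup\{x\in\mathcal S:x_0=0\},\qquad x^*=(1-1/R,\ \pi/R).$$
On the face $x_0=0$, the minimum of $x^\top\Xi x$ is
$$\Big(\sum_{i\ge1}\xi_i^{-1}\Big)^{-1}\le R^{-2}\sum_{i\ge1}\xi_i\pi_i^2<x^{*\top}\Xi x^* .$$
Every robust solution therefore lies on this face and has loss $1-1/R\sim1-1/A(\theta)$.

*Lower bound for $\rho_M$.* Let $\theta\to0$ and use Example 1 with $s$ fixed. It suffices to consider matrices with loss at most $\theta^2$. Uniformly over these matrices, $t\to s$ by (8), and $\alpha\ge1/2-o(1)$ by (10). Combining (11) with (7) for $f(z)=(1-e^{-z})^2$ gives
$$V\ge t^2\alpha^2\,\frac{2K}H\int_0^{\theta'/2}(1-e^{-z})^2dz\ge(1-o(1))\frac{s^2\theta^2}{48}.$$
By (8), $\liminf\rho_M/\theta^2\ge s/96$. Let $s\to1$. □

The variances in Example 1 reveal the scales of the optimal weights. One might therefore hope to remove the logarithm by first rescaling with known data, for instance with the matrices $\operatorname{diag}(\Sigma_{ii}^{-k/2})$ tested by Cornuéjols et al. (2024). The last theorem shows that, for correlated assets, no diagonal rescaling does so in general. The constants are not optimized.

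**THEOREM 4.** *Let $n=4m^2+1$ for a positive integer $m$, and let $\hat\mu=0$. There is a Markowitz set, with singular $\Sigma$, that has the following property. For every diagonal positive definite $B$ there is a vector $\mu$ with $\Delta=4$ such that*
$$\operatorname{loss}(0,BT,\kappa)>1/1152$$
*for all $\kappa>0$ and all $T\in\mathcal D_K$ with $K<(\log n)/768$.*

*Proof.* *The feasible set.* In this proof, let $N=2m$, $H=\sum_{k=1}^m1/k$ and $\pi_k=1/(Hk)$. For $a\in\mathbb Z_{2N}$, define $w(a)\in\{\pm1\}^N$ by setting $w_j(a)=1$ exactly when $(a+j)\bmod2N\in\{0,\dots,N-1\}$. For $1\le k\le m$, the vectors $w(a)$ and $w(a+N-k)$ agree in exactly $k$ coordinates.

Take an asset $0$ and $m$ blocks of assets, each indexed by $\mathbb Z_{2N}$. Let $f_k(x)=\sum_ax_aw(a)$, summed over block $k$, and define
$$x^\top\Sigma x=x_0^2+H\sum_{k=1}^m\|f_k(x)\|_2^2,\qquad v=5/9 .$$
This set does not depend on how the blocks are numbered.

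*The candidate means.* A *selection* consists of a numbering of the blocks and, in block $k$, a pair of assets $a_k$ and $b_k=a_k+N-k$. Let $I_k$ be the set of $k$ coordinates where $w(a_k)$ and $w(b_k)$ agree. Give expected return $1$ to asset $0$, return $0$ to the selected assets, and return $-3$ to the rest.

Let $p$ have weight $2/3$ on asset $0$ and weight $\pi_k/6$ on each of $a_k$ and $b_k$. Then $f_k(p)$ equals $\pi_kw(a_k)/3$ on $I_k$ and vanishes elsewhere, so $p^\top\Sigma p=v$. Lowering the weight of asset $0$ to $1/2$ and scaling up the others gives variance $1/2$, so Slater's condition holds.

The entry $(\Sigma p)_i$ equals $2/3$ for asset $0$, equals $1/3$ for selected assets, and is at least $-1/3$ otherwise. Hence $\tau=3\Sigma p-\mathbf 1-\mu$ vanishes on the support of $p$ and is at least $1$ elsewhere. For feasible $x$, put $d=x-p$, and let $o_k$ be the weight of $x$ on the unselected assets of block $k$. Feasibility gives $-2p^\top\Sigma d\ge d^\top\Sigma d$, so
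$$\mu^\top(p-x)=-3p^\top\Sigma d+\tau^\top x\ge d_0^2+\sum_k\big(H\|f_k(d)\|_2^2+o_k\big).\tag{12}$$
In particular, $p$ is optimal.

*A consequence of small loss.* Let $x$ solve (2) for $\Xi=BT$ with $T\in\mathcal D_K$. Suppose that its loss is at most $\eta^2/2=1/1152$, where $\eta=1/24$. Rescale $T$ so that (9) holds with $\lambda=1$. By (12), $x_0\ge5/8$, and thus $\nu\le8/5$.

Call block $k$ *good* if $H\|f_k(d)\|_2^2+o_k\le\eta^2\pi_k$. By (12), the good blocks have total $\pi$-mass at least $1/2$. Fix a good block, and write $a=a_k$ and $b=b_k$. Then $\|f_k(d)\|_2\le\eta\pi_k\sqrt k$ and $o_k\le\eta\pi_k$.

Both $I_k$ and its complement have at least $k$ elements. By the Cauchy–Schwarz inequality, the averages of $w_j(a)f_k(x)_j$ over these two sets are within $\eta\pi_k$ of $\pi_k/3$ and of $0$, respectively. By the definition of $f_k$, they are also within $o_k$ of $x_a+x_b$ and of $x_a-x_b$. It follows that
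$$\pi_k/12\le x_a,\ x_b\le\pi_k/4 .$$
Moreover, $(\Sigma x)_a+(\Sigma x)_b$ is $2/\pi_k$ times the first average, so it lies in $[0,3/4]$. Adding the equalities (9) for $a$ and $b$ gives $\xi_ax_a+\xi_bx_b\in[4/5,2]$. Therefore
$$8/5\le\pi_k\max\{\xi_a,\xi_b\}\le24.\tag{13}$$

For each $k$ and each $i\in\{a_k,b_k\}$, place mass $\pi_k$ at the point $\log(\pi_kB_{ii})$. For $j\in\mathbb Z$, let $M_j$ be the mass in $[j,j+1)$. By (13), mass at least $1/2$ lies in $K$ intervals of length $\log15<3$, one for each level of $T$. These meet at most $4K$ of the unit intervals, so
$$\sum_jM_j^2\ge\frac1{16K}.\tag{14}$$

*The choice of $\mu$.* The left side of (14) depends only on $B$ and the selection. Choose the selection uniformly at random, and expand $\sum_jM_j^2$ over ordered pairs of selected assets. Pairs from the same block contribute at most $4\sum_k\pi_k^2\le4/H$.

For $k\ne l$, each of the four pairs in $\{a_k,b_k\}\times\{a_l,b_l\}$ is uniformly distributed over the ordered pairs $(i,i')$ of assets in different blocks. This distribution does not depend on $k$ or $l$. For fixed $i$, $i'$ and $k$, the indices $l$ with
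$$|\log(\pi_kB_{ii})-\log(\pi_lB_{i'i'})|<1$$
lie in an interval whose endpoints have ratio $e^2$, so their $\pi$-mass is at most $3/H$. Pairs from different blocks therefore contribute at most $12/H$ in expectation.

Fix a selection with $\sum_jM_j^2\le16/H$, and take its $\mu$. By (14), a loss of at most $1/1152$ requires $K\ge H/256$. Finally, $H\ge\log(m+1)\ge\frac13\log n$. □

## 5. Conclusion

For long-only, fully invested portfolios, the worst relative loss of the best diagonal estimation-error matrix with $K$ levels has order $\Phi(n,K)$. For any fixed relative accuracy, the number of distinct entries can thus be reduced from $n$ to order $\log n$, even under nonconvex constraints. For sufficiently small fixed accuracy, this order is necessary in the Markowitz model.

Two questions remain open. For Markowitz sets, Theorem 3 leaves a factor of two in the leading constant. Also, the classes in our construction are formed from the true expected returns, and we have not addressed how well they can be chosen from data.
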